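# Calibration of the AZ-whiteness test: the exact range of Gaussian p-values on every graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The AZ-whiteness test of Zambon and Alippi compares a weighted sum of edge signs with a standard Gaussian. We determine, for every weighted graph, how far into the tails this comparison is valid. The range is of order $1/\rho$, where $\rho$ is an explicit function of the weights and cycles of the graph. For unweighted graphs we also find the exact order of the worst-case relative error, which depends only on the numbers of edges and of cycles of length three to six. The results are non-asymptotic and allow arbitrary degrees, arbitrary signal dimension and non-identical distributions. They also supply the necessary and sufficient condition that is missing from the original limit theorem.

## 1 Introduction

Dependence among prediction residuals shows that a forecasting model has left information unused. For residuals on the nodes of a graph, Zambon and Alippi [1] detect such dependence by summing the signs of inner products along the edges. Their Theorem 1 asserts that, under the null hypothesis, the normalized sum is asymptotically standard Gaussian whatever the topology.

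Two problems remain. First, the assertion is false without a condition on the graph, because the edge signs are only pairwise independent (Remark 1). Second, weak convergence does not justify small p-values, such as those needed after a correction for multiple testing. That requires control of the *ratio* between the true and the Gaussian tail.

We address both problems, with the following contributions.

- We bound the relative error on every weighted graph, over a range that is optimal up to an absolute constant for each individual graph [Theorem 1].
- For unweighted graphs we give matching upper and lower bounds on the error. They rest on an inequality that controls all long cycles by the edges and the cycles of length at most six [Theorem 2].
- We characterize the graphs with a distribution-free Gaussian limit. For scalar signals on unweighted graphs we obtain the exact Kolmogorov rate [Corollaries 1 and 2].

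Section 2 discusses earlier results. Sections 3 and 4 treat static and spatio-temporal signals, and Section 5 concludes. Full proofs are in the appendices.

## 2 Related Work

The limit theorem of [1] is restated in [2], again with no condition on the topology.

For scalar signals on an unweighted graph with $m$ edges and $n_4$ four-cycles, the statistic is the standardized number of monochromatic edges in a uniform two-colouring. Bhattacharya, Diaconis and Mukherjee [3, Theorem 1.3] proved that, as $m\to\infty$, it is asymptotically standard Gaussian if and only if $n_4=o(m^2)$. All other limits are classified in [4]. Bhattacharya, Fang and Yan [5, Theorem 1.4] bounded the Kolmogorov distance by $C(m^{-1/2}+n_4/m^2)^{1/5}$. Athreya et al. [6] give Wasserstein bounds, also for biased colourings, and leave the precise rate in any metric as an open question.

The closest relative-error result is that of Fang and Koike [7, Theorem 3.4]. For a normalized quadratic form in bounded independent variables with matrix $A$, they obtain the error $C(1+x)(|\log\|A\||+x^2)\|A\|$ for $x\lesssim\|A\|^{-1/3}$. Their class of forms is wider than the scalar case considered here. Their range is optimal over that class but not graph by graph, and it stays bounded if one node carries a fixed fraction of the edges. Bounds from the cumulant method [8, Theorem 5.1] and from local dependence [9] also deteriorate with large degrees.

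Our proofs use several known ideas:

- the even-subgraph expansion of the Ising model [10];
- the characterization of angular symmetry by half-spaces [11];
- paving of nonnegative matrices [12];
- Cauchy–Schwarz decoupling, as in [13];
- ordering the nodes by degree, as in [5];
- passing to an exponentially tilted law by the three-lines theorem with a Gaussian cutoff, as in Jirak [14].

The main new steps are Lemmas 3, 5 and 7, and the lower bounds.

## 3 Calibration for graph signals

Let $G=(V,E,\mathbf W)$ be a finite simple graph with $m\ge1$ edges and positive weights. As in [1], opposite directed edges are merged by adding their weights. Put $W_2=\sum_e w_e^2$ and $a_e=w_e/W_2^{1/2}$. Let $A=(a_{uv})$ be the corresponding symmetric matrix, with zeros off $E$.

We call a signal $\mathbf X=\{\mathbf x_v\in\mathbb R^F\setminus\{0\}:v\in V\}$ *admissible* if it meets the two distributional assumptions of [1]:

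- **(Ass1)** the $\mathbf x_v$ are mutually independent;
- **(Ass2)** $\mathbb E\,\mathrm{sgn}(\bar{\mathbf x}^\top\mathbf x_v)=0$ for every $v$ and every $\bar{\mathbf x}\ne0$.

The AZ statistic is
$$S=C_G(\mathbf X)=\sum_{e\in E}a_es_e,\qquad s_{uv}=\mathrm{sgn}(\mathbf x_u^\top\mathbf x_v).$$
If an inner product is zero, we take $s_{uv}$ to be an independent fair sign (Remark 2).

Let $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ be the standard Gaussian density, distribution function and tail. Define
$$\Delta_{\mathbf X}(y)=\max_{\pm}\sup_{0\le x\le y}\left|\frac{\mathbb P(\pm S>x)}{\bar\Phi(x)}-1\right|,\qquad \Delta_G(y)=\sup_{\mathbf X}\Delta_{\mathbf X}(y),$$
where the last supremum is over admissible signals of all dimensions. The test with nominal level $\alpha=2\bar\Phi(\gamma)$ has true level within $\alpha\Delta_G(\gamma)$ of $\alpha$.

The relevant graph quantities are
$$L_p=\sum_e a_e^p,\qquad N_k=\sum_{k\text{-cycles }K}\ \prod_{e\in K}a_e,\qquad \rho=\max\Big\{L_4^{1/4},\ \max_{k\ge3}N_k^{1/k}\Big\},$$
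with cycles counted as subgraphs, and
$$\mathcal E(y)=y^4L_4+\sum_{k=3}^6y^kN_k.$$
Throughout, $c,C>0$ are absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. We write $\mathbf Z_1,\mathbf Z_2$ for i.i.d. standard Gaussian signals of dimension 1 and 2.

**Theorem 1.** *For every weighted graph $G$:*

*(a) If $1\le y\le c/\rho$, then*
$$\Delta_G(y)\le C\big(yL_3+\mathcal E(y)+(y\rho)^7\big).\tag{1}$$

*(b) At least one $\mathbf X\in\{\mathbf Z_1,\mathbf Z_2\}$ satisfies $\Delta_{\mathbf X}(C/\rho)\ge c$.*

Since $L_3\le L_4^{1/2}\le\rho^2$, the right side of (1) is at most $C(y\rho)^2$. Gaussian p-values are therefore asymptotically exact on every range $[0,y]$ with $1\le y=o(1/\rho)$. On no sequence of graphs are they exact, for all admissible signals, up to $C/\rho$.

**Corollary 1.** *Every admissible signal satisfies*
$$\sup_x|\mathbb P(S\le x)-\Phi(x)|\le C\big(L_4^{1/2}+N_3+N_4\big).$$
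*Along a sequence of graphs, $S$ converges weakly to $\mathcal N(0,1)$ for all admissible signals if and only if $\max_ea_e\to0$ and $N_4\to0$.*

**Remark 1 (The original theorem).** The weight assumption of [1] gives $\max_e a_e\to0$, so the missing hypothesis is exactly $N_4\to0$. Lemma 2 of [1] proves pairwise independence of the $s_e$, whereas the Lindeberg theorem applied there needs mutual independence. The standard examples from the colouring literature [3, 6] show the failure for scalar signals. On $K_n$ the limit is $(\chi_1^2-1)/\sqrt2$. On $K_{2,n}$, the statistic is zero whenever the two high-degree nodes have opposite signs, which has probability $1/2$.

**Remark 2 (Ties).** The tie-breaking rule is immaterial when $F=1$ or the signals have densities. Some rule is needed in general: signals supported on orthogonal lines satisfy (Ass2), and their inner product is always zero.

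**Remark 3 (Spectral form).** We have $\|A\|\le\sqrt2$, $L_p\le\|A\|^{p-2}$ for $p\ge2$, and $N_k\le\operatorname{tr}A^k/(2k)\le\|A\|^{k-2}$. Thus $\rho\le\min\{\sqrt2,C\|A\|^{1/3}\}$, and (1) gives
$$\Delta_G(y)\le Cy^3\|A\|\qquad(1\le y\le c\|A\|^{-1/3}).\tag{2}$$
For the present statistic, this is the bound of [7] without its logarithm.

*Sketch of the proof.* The moment generating function of $S$ is a sum over even subgraphs, which we control on a complex disc of radius $1/(4\rho)$. To reach the error in (1), we also prove exponential decay of the characteristic function up to frequency $c/L_3$, treating high-degree nodes separately. Exponential tilting then yields an expansion of the tail. For (b), hypercontractivity shows that Gaussian tails far beyond $1/\rho$ would force a Gaussian moment generating function at $2/\rho$, which the even-subgraph sum rules out. Appendix A gives the details. ∎

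### 3.1 Unweighted graphs

Suppose all weights are equal, and let $n_k$ be the number of $k$-cycles. Then $L_3=m^{-1/2}$, $L_4=m^{-1}$ and $N_k=n_km^{-k/2}$.

**Theorem 2.** *There is an absolute constant $y_0$ such that, for every unweighted graph and every $y\ge y_0$,*
$$\min\{1,\Delta_G(y)\}\asymp\min\Big\{1,\ \frac y{\sqrt m}+\frac{y^4}m+\sum_{k=3}^6n_k\Big(\frac y{\sqrt m}\Big)^k\Big\}.$$
*In particular, along any sequence of graphs and thresholds $y\ge y_0$,*
$$\Delta_G(y)\to0\iff y=o\left(\frac{\sqrt m}{m^{1/4}+n_3^{1/3}+n_4^{1/4}+n_5^{1/5}+n_6^{1/6}}\right).$$

The next result answers the question of [6] for balanced colourings and the Kolmogorov metric.

**Corollary 2.** *For every unweighted graph and every admissible scalar signal,*
$$\sup_x|\mathbb P(S\le x)-\Phi(x)|\asymp\frac1{\sqrt m}+\frac{n_3}{m^{3/2}}+\frac{n_4}{m^2}.$$

### 3.2 Effect of the topology

The table compares orders of magnitude.

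| Graph | Range $\lVert A\rVert^{-1/3}$ from [7] | Exact range $1/\rho$ |
|---|---|---|
| Square grid | $m^{1/6}$ | $m^{1/4}$ |
| Star | $1$ | $m^{1/4}$ |
| Wheel | $1$ | $m^{1/6}$ |
| Incidence graph of a projective plane | $m^{1/18}$ | $m^{1/6}$ |
| $K_n$ or $K_{2,n}$ | $1$ | $1$ |

The incidence graph has $n_3=n_4=n_5=0$ and $n_6\asymp m^2$. Its statistic has the same first five moments as that of a star with $m$ edges, but a shorter Gaussian range. Six-cycles therefore cannot be dropped from Theorem 2.

## 4 Calibration for spatio-temporal graph signals

The spatio-temporal test of [1] is the static test on a multiplex graph $G_T$, obtained by stacking $T$ snapshots and joining consecutive copies of each node. Theorem 1 applies to $G_T$ for any spatial and temporal weights. We record two cases.

**Static topology.** Repeat an arbitrary weighted graph on $n$ nodes $T\ge2$ times, with a common temporal weight. The normalized matrix is $\beta_1 I_T\otimes A+\beta_2P_T\otimes I_n$, where $P_T$ is the adjacency matrix of a path and $T\beta_1^2+n(T-1)\beta_2^2=1$. Its norm is at most $5/\sqrt T$. By (2),
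$$\Delta_{G_T}(y)\le Cy^3/\sqrt T\qquad(1\le y\le cT^{1/6}).$$
So the Gaussian calibration of [1] is valid for long series on any static graph.

**Dynamic topology with bounded degrees.** Suppose $G_T$ has $m$ edges, degrees at most $D$, and weight ratios at most $D$. Since $n_k\le mD^{k-2}$, the range $1/\rho$ equals $\min\{m^{1/4},\sqrt m/n_3^{1/3}\}$ up to constants depending on $D$. Every triangle lies within one snapshot, so triangle-free snapshots give the range $m^{1/4}$.

## 5 Conclusions

The Gaussian range of the AZ-test is of order $1/\rho$ on every weighted graph. On unweighted graphs, the edges and the cycles of length at most six determine both the range and the order of the error.

Optimality in Theorems 1 and 2 refers to the worst admissible signal, as is appropriate for a distribution-free test; a particular law may do better. We have not optimized the constants, and we do not claim that long cycles can be ignored for arbitrary weights.

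## Appendix A: Proof of Theorem 1

The proof uses six lemmas. Let $\xi_v$ be independent fair signs, independent of everything else, and put
$$M(z)=\mathbb Ee^{zS},\qquad d_v=\Big(\sum_ua_{uv}^2\Big)^{1/2}.$$
Thus $\sum_vd_v^2=\|A\|_{\rm HS}^2=2$. All statements about $S$ below hold equally for $-S$.

We use two elementary facts. For $b_i\ge0$,
$$\sum_ib_i\le\max_ib_i+\Big(\sum_{i\ne j}b_ib_j\Big)^{1/2}.\tag{3}$$
By Perron–Frobenius, a symmetric matrix $B$ with nonnegative entries has $\|B\|\le\beta$ if and only if $B\psi\le\beta\psi$ for some positive vector $\psi$.

### A.1 Expansion over cycles

**Lemma 1.** *The families $(s_{uv})$ and $(\xi_u\xi_vs_{uv})$ have the same law.*

*Proof.* Let $\omega=\mathbf x_v/\|\mathbf x_v\|$. Average (Ass2) over $\bar{\mathbf x}\sim\mathcal N(b,I)$ to get $\mathbb E[2\Phi(b^\top\omega)-1]=0$ for all $b$. Every odd Taylor coefficient of $2\Phi-1$ is nonzero, so all odd moments of the bounded variable $b^\top\omega$ vanish. By Cramér–Wold, $\omega$ and $-\omega$ have the same law. The directions and the tie-breaking signs are therefore independent and symmetric, which gives the claim. ∎

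Put $b_K=\mathbb E\prod_{e\in K}s_e$ for $K\subseteq E$. By Lemma 1, $b_K=0$ unless $K$ is *even*, meaning that all its degrees are even. Hence
$$M(z)=\prod_e\cosh(za_e)\sum_{K\text{ even}}b_K\prod_{e\in K}\tanh(za_e).\tag{4}$$
Let $\widetilde N_k$ be defined like $N_k$, with the extra factor $b_K$.

For $\mathbf Z_1$, every even $K$ has $b_K=1$. For $\mathbf Z_2$, we have $\mathbb E[s_{12}s_{23}\mid\mathbf x_1,\mathbf x_3]=1-2\vartheta/\pi$, where the angle $\vartheta$ between $\mathbf x_1$ and $\mathbf x_3$ is uniform on $[0,\pi]$. So $\widetilde N_4=N_4/3$ for $\mathbf Z_2$.

**Lemma 2.** *Write $g(z)=e^{-z^2/2}M(z)=1+\sum_{k\ge3}g_kz^k$. Then $|g(z)|\le2$ for $|z|\le1/(4\rho)$, and so $|g_k|\le2(4\rho)^k$. Moreover,*
$$g_3=\widetilde N_3,\qquad g_4=\widetilde N_4-\frac{L_4}{12},\qquad g_5=\widetilde N_5+O(\rho^2N_3),\qquad g_6=\widetilde N_6+O\big(N_3^2+\rho^2N_4+\rho^2L_4\big).$$

*Proof.* We have $a_e\le\rho$. For $|w|\le1/4$, both $|\tanh w|\le2|w|$ and $|\log\cosh w-w^2/2|\le|w|^4$ hold. Each even subgraph is an edge-disjoint union of cycles, so
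$$|g(z)|\le\exp\Big(|z|^4L_4+\sum_{k\ge3}N_k(2|z|)^k\Big)\le e^{1/256+1/4}<2.$$
The coefficients follow by expanding (4). A nonempty even subgraph with at most six edges is a cycle or a pair of edge-disjoint triangles. ∎

### A.2 Operator norm and short cycles

In this subsection the weights need not be normalized. A *3-path* is a walk through four distinct nodes, weighted by the product of its edge weights.

Let $\mathrm{Col}$ be the sum of the products of weights over ordered pairs of distinct 3-paths $upqv$, $up'q'v$. Then
$$\mathrm{Col}\le12N_6+72N_3^2+8N_4\max_ea_e^2+16N_4\max_vd_v^2.\tag{5}$$
The four terms correspond to the following exhaustive cases.

- The interiors are disjoint, giving a six-cycle.
- Exactly one of $p=q'$, $q=p'$ holds, giving two triangles.
- Both hold, giving a four-cycle with a doubled chord.
- $p=p'$ or $q=q'$, giving a four-cycle with a doubled pendant edge.

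**Lemma 3.** *If $\max_vd_v$, $L_4^{1/4}$, $N_3^{1/3}$, $N_4^{1/4}$ and $N_6^{1/6}$ are at most $\lambda$, then $\|A\|\le C\lambda$.*

*Proof.* We may assume the graph is connected and $\Lambda=\|A\|>0$. Let $\psi$ be its positive unit Perron vector. Choose a walk $v_0v_1v_2v_3$ with probability
$$\Lambda^{-3}\psi_{v_0}a_{v_0v_1}a_{v_1v_2}a_{v_2v_3}\psi_{v_3}.$$
This is a stationary reversible Markov chain. Each step equals $(u,v)$ with probability $\psi_ua_{uv}\psi_v/\Lambda$.

**1)** Given $v_1$, the nodes $v_0$ and $v_2$ are i.i.d. Hence $U=\mathbb P(\psi_{v_0}\ge\psi_{v_2}\mid v_1,v_2)$ satisfies $\mathbb P(U\le1/4)\le1/4$. The same holds for $U'=\mathbb P(\psi_{v_3}\ge\psi_{v_1}\mid v_1,v_2)$. Since $v_0$ and $v_3$ are conditionally independent,
$$\mathbb P(\psi_{v_1}\psi_{v_2}\le\psi_{v_0}\psi_{v_3})\ge\mathbb E[UU']\ge1/32.$$

**2)** For each step, $\mathbb E[\Lambda a_{uv}^3/(\psi_u\psi_v)]=2L_4$. By Markov's inequality, with probability at least $63/64$ all three steps satisfy $a_{uv}^3\le384\lambda^4\psi_u\psi_v/\Lambda$. Multiply these inequalities and use step 1. With probability at least $1/64$, the walk has weight at most $384\lambda^4\psi_{v_0}\psi_{v_3}/\Lambda$. Call such a walk *thin*.

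**3)** The events $v_0=v_2$, $v_1=v_3$ and $v_0=v_3$ have total probability at most $2\lambda^2/\Lambda^2+6N_3/\Lambda^3$. Apply (3) to the thin 3-paths between each pair of endpoints, then use Cauchy–Schwarz. The probability of a thin 3-path is at most $384\lambda^4/\Lambda^4+\mathrm{Col}^{1/2}/\Lambda^3$. By (5),
$$1/64\le C\sum_{j=2}^4(\lambda/\Lambda)^j,$$
which forces $\Lambda\le C\lambda$. ∎

### A.3 Decay of the characteristic function

**Lemma 4.** *Let $J$ be real and symmetric with zero diagonal, and let $|J|$ be its entrywise absolute value. For real $\alpha_v$ put*
$$\chi=\mathbb E\exp\Big(i\sum_v\alpha_v\xi_v+i\sum_{u<v}J_{uv}\xi_u\xi_v\Big).$$

*(a) If $\||J|\|\le1/100$, then $|\chi|\le\exp\big(-\frac14\sum_v\sin^2\alpha_v-\frac14\sum_{u<v}J_{uv}^2\big)$.*

*(b) If the rows of $|J|$ indexed by $R$ form a matrix of norm at most $1/200$, then*
$$|\chi|\le\exp\Big(-c\sum_{v\in R}\Big[\sin^2(2\alpha_v)+\sum_uJ_{uv}^2\Big]\Big).$$

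*Proof.* **1)** Write $\partial K$ for the odd-degree nodes of an edge set $K$. Then
$$\chi=\prod_e\cos J_e\sum_K\prod_{e\in K}(i\tan J_e)\prod_{v\in\partial K}(i\sin\alpha_v)\prod_{v\notin\partial K}\cos\alpha_v.$$
Set $r_v=|\sin\alpha_v|$. We use $|\cos\alpha_v|\le e^{-r_v^2/2}$, $r_v\le2r_ve^{-r_v^2/2}$, $\cos J_e\le e^{-J_e^2/2}$ and $|\tan J_e|\le2|J_e|$.

Each $K$ is an edge-disjoint union of cycles and paths, with the path endpoints listing $\partial K$ exactly once. Therefore
$$|\chi|\le\exp\Big(-\tfrac12\|r\|^2-\tfrac12\sum_eJ_e^2+\sum_{k\ge3}\operatorname{tr}(2|J|)^k+4\sum_{k\ge1}r^\top(2|J|)^kr\Big).$$
The last two terms are at most $\frac8{49}\sum_eJ_e^2$ and $\frac4{49}\|r\|^2$. This proves (a).

**2)** Condition on the signs outside $R$ and put $Y_v=\sum_{u\notin R}J_{uv}\xi_u$. Part (a) and the inequality $e^{-\sin^2(w)/4}\le0.9+0.1\cos2w$ give
$$|\chi|\le\exp\Big(-\tfrac14\sum_{e\subseteq R}J_e^2\Big)\ \mathbb E\prod_{v\in R'}\cos(2\alpha_v+2Y_v),$$
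where $R'$ contains each node of $R$ independently with probability $0.1$.

For fixed $R'$, the expectation has the form in (a), with phases $2\alpha_v$ on $R'$ and couplings $2J$ between $R'$ and $R^c$. Its modulus is thus at most $\exp(-\frac14\sum_{v\in R'}b_v)$, where
$$b_v=\sin^2(2\alpha_v)+4\sum_{u\notin R}J_{uv}^2\le2.$$
Averaging over $R'$ gives $\prod_{v\in R}(0.9+0.1e^{-b_v/4})\le e^{-c\sum_{v\in R} b_v}$, and (b) follows. ∎

**Lemma 5.** *Let $c_1=1/19200$. If $1/(16\rho)\le|t|\le c_1/L_3$, then*
$$|M(it)|\le\exp\Big(-\frac{c}{\rho^2\log^2(2+|t|\rho)}\Big).$$

*Proof.* By Lemma 1 it suffices to treat $Q=\sum_{uv\in E} a_{uv}\sigma_{uv}\xi_u\xi_v$ for arbitrary fixed signs $\sigma_{uv}$. Take $t>0$ and $\theta=1/(300t)$, so that $64L_3\le\theta<\rho$.

Call the nodes of $H=\{v:d_v>10\rho\}$ *hubs*; then $|H|\le1/(50\rho^2)$. Let $A'$ be the restriction of $A$ to $V'=V\setminus H$, with row norms $d'_v$. Lemma 3 gives $\|A'\|\le C\rho$. Put
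$$\mathcal L=\{v\in V':d'_v\le\theta\},\qquad\eta_v=\sum_{h\in H}a_{vh}\sigma_{vh}\xi_h,\qquad\Sigma=\sum_{v\in\mathcal L}\big(\sin^2(2t\eta_v)+t^2d_v'^2\big).$$

**1) Paving.** Let $B$ be the off-diagonal part of $A'^2$ restricted to $\mathcal L$. Choose $\psi>0$ with $B\psi\le\|A'\|^2\psi$. Partition $\mathcal L$ into $r=1+\lfloor\|A'\|^2/\theta^2\rfloor\le C(t\rho)^2$ possibly empty classes, so as to minimize $\sum_R\sum_{u,v\in R}B_{uv}\psi_u\psi_v$.

Moving one node cannot decrease this sum. So each $v$ in a class $R$ satisfies
$$\sum_{u\in R}B_{vu}\psi_u\le(B\psi)_v/r\le\theta^2\psi_v.$$
Adding back the diagonal, the rows of $A'$ indexed by $R$ have norm at most $\sqrt2\,\theta\le1/(200t)$. Given the hub signs, apply Lemma 4(b) to the class that contributes most to $\Sigma$:
$$\big|\mathbb E[e^{itQ}\mid\xi_H]\big|\le\exp\big(-c\Sigma/(t\rho)^2\big).$$
The lemma therefore follows whenever $\Sigma\ge ct^2$ for all hub signs.

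**2) The case $\sum_{h\in H}d_h^2\ge1/2$.** Put $\tau=10\rho^2$ and $\tilde a_{vh}=a_{vh}\mathbf 1\{a_{vh}\le\tau\}$. Let $X_v=\sum_{h\ne h'}\tilde a_{vh}\tilde a_{vh'}$, the sum being over hubs. By (3) and Cauchy–Schwarz,
$$\sum_{v\in V}X_v\le|H|^2\tau^2+|H|(8N_4)^{1/2}\le0.1.$$

Call $(v,h)\in V\times H$ *dominant* if $a_{vh}>0$ and $a_{vh}\ge2\sum_{h'\ne h}a_{vh'}$. Each $v$ is the first member of at most one dominant pair. If all hub weights at $v$ are at most $\tau$, its non-dominant pairs have total squared weight at most $2X_v$. Otherwise,
$$\sum_ha_{vh}^2\le\sum_{h:\,a_{vh}>\tau}a_{vh}^2+\tau^2+X_v\le2\tau^{-2}\sum_ha_{vh}^4+X_v.$$
So all non-dominant pairs together have squared weight at most $0.2+4L_4/\tau^2\le0.24$.

At most $2/\theta^2$ dominant pairs have $d_v>\theta$. By Hölder's inequality, their squared weight is at most $2(L_3/\theta)^{2/3}\le1/8$. The remaining dominant pairs thus have squared weight at least $1/8$. For each of them, $v\in\mathcal L$ and
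$$ta_{vh}\le2t|\eta_v|\le3ta_{vh}\le0.01.$$
Hence $\Sigma\ge t^2/16$, and step 1 applies.

**3) The remaining case.** Now $\sum_{v\in V'}d_v'^2\ge1$. If $\mathcal L$ contributes at least $1/2$ to this sum, step 1 applies again. Assume it does not.

Entries larger than $\theta$ contribute at most $2L_3/\theta\le1/32$. Splitting $(\theta,10\rho]$ dyadically gives $\beta\in[\theta,10\rho]$ and $U=\{u\in V':\beta<d'_u\le2\beta\}$ with
$$\mu:=\sum_{u\in U}\sum_{v\in V'}a_{uv}^2\mathbf 1\{a_{uv}\le\theta\}\ge\frac c{\log(2+t\rho)},\qquad|U|\le\frac2{\beta^2}.$$

For $D\subseteq U$, call $v\in V'\setminus D$ *private* to $u\in D$ if $a_{uv}>0$ and
$$2\sum_{u'\in D\setminus\{u\}}a_{u'v}\le a_{uv}\le\theta.$$
A node is private to at most one $u$. Let $q_u\le4\beta^2$ be the sum of $a_{uv}^2$ over the nodes private to $u$.

Include each node of $U$ in $D$ independently with probability $p=c'\mu\beta^2/\rho^2$. For a small absolute $c'$ we have $p\le1/2$ and
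$$\mathbb E\sum_{u\in D}q_u\ge p(1-p)\mu-2p^2\|A'\mathbf 1_U\|^2\ge\frac{p\mu}2-\frac{Cp^2\rho^2}{\beta^2}\ge\frac{p\mu}4.$$
Fix a set $D$ with $\sum_{u\in D} q_u\ge p\mu/4$. Since $t\beta\ge1/300$,
$$\sum_{u\in D}\min\{1,t^2q_u\}\ge c\beta^{-2}\sum_{u\in D}q_u\ge c\mu^2/\rho^2.$$

**4) Decoupling.** Let $\xi'_D$ be an independent copy of $\xi_D$. Apply Cauchy–Schwarz in the signs outside $D$, then integrate those signs:
$$|\mathbb Ee^{itQ}|^2\le\mathbb E\prod_{v\notin D}\Big|\cos\Big(t\sum_{u\in D}a_{uv}\sigma_{uv}(\xi_u-\xi_u')\Big)\Big|.$$
If $v$ is private to $u$ and $\xi_u\ne\xi'_u$, the argument of the cosine has modulus in $[ta_{uv},3ta_{uv}]\subset[0,0.01]$. Therefore
$$|\mathbb Ee^{itQ}|^2\le\prod_{u\in D}\frac{1+e^{-t^2q_u/2}}2\le e^{-c\mu^2/\rho^2}.\qquad∎$$

### A.4 Expansion of the tail

Let $\mathrm{He}_k$ be the monic Hermite polynomials. Recall that $x\le\varphi(x)/\bar\Phi(x)\le1+x$ for $x\ge0$.

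**Lemma 6.** *If $1\le y\le c/\rho$ and $0\le x\le y$, then*
$$\frac{\mathbb P(S>x)}{\bar\Phi(x)}=1+\frac{\varphi(x)}{\bar\Phi(x)}\sum_{k=3}^6g_k\mathrm{He}_{k-1}(x)+O\big(yL_3+(y\rho)^7\big).$$

*Proof.* Put $\varepsilon=y\rho$, which we may take below any fixed absolute constant. Let $t_*=\min\{c_1/(2L_3),\ \varepsilon^{-6}/\rho\}$. Since $L_3\le\rho^2$, we have $t_*\ge1/\rho$.

**1)** By Lemma 5, for $1/(16\rho)\le|t|\le2t_*$,
$$|M(it)|\le\exp\Big(-\frac{cy^2}{\varepsilon^2\log^2(1/\varepsilon)}\Big)\le e^{-4y^2/\varepsilon}.$$
Fix $t_0$ with $1/(8\rho)\le|t_0|\le t_*$. The entire function $f(z)=M(z)e^{(z-it_0)^2}$ is bounded on the strip $0\le\Re z\le2x$.

On $\Re z=0$ we have $|f|\le e^{-4y^2/\varepsilon}$: use the last display within distance $1/(16\rho)$ of $it_0$, and the Gaussian factor elsewhere. On $\Re z=2x$, Lemma 2 gives $|f|\le2e^{6y^2}$. By the three-lines theorem, or directly if $x=0$,
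$$|M(x+it_0)|\le2e^{-y^2/\varepsilon}.\tag{6}$$

**2)** Define $P(z)=p_0+\sum_{k=3}^6g_kz^k$ by requiring $P(x)=g(x)$. By Lemma 2, $p_0=1+O(\varepsilon^7)$ and $|P(x+it)|\le C(1+|t|)^6$. Bounding the derivative of $\sum_{k\ge7}g_kz^k$ also gives
$$|g(x+it)-P(x+it)|\le C|t|\rho^7(y+|t|)^6\qquad(|t|\le1/(8\rho)).\tag{7}$$

Let $\nu$ be the law of $S$, and let $\nu'$ be the signed measure with density $\varphi\cdot(p_0+\sum_{k=3}^6g_k\mathrm{He}_k)$. Multiply both by the function $u\mapsto e^{xu-x^2/2}$ to obtain $\nu_x$ and $\nu'_x$. Their Fourier transforms are
$$e^{ixt-t^2/2}g(x+it)=e^{-x^2/2}M(x+it)\qquad\text{and}\qquad e^{ixt-t^2/2}P(x+it).$$
They have equal total mass. By Fourier inversion, the density of $\nu'_x$ is bounded by $C$.

**3)** Under these conditions, Esseen's smoothing inequality [15, Chapter V] states that
$$\kappa:=\sup_u|(\nu_x-\nu_x')(u,\infty)|\le C\int_{-t_*}^{t_*}\frac{|\hat\nu_x(t)-\hat\nu_x'(t)|}{|t|}\,dt+\frac C{t_*}.$$
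By (7), the range $|t|\le1/(8\rho)$ contributes $O(\rho^7y^6)$. On the rest, $\hat\nu'_x$ contributes $O(\rho^7)$ through its Gaussian factor, and $\hat\nu_x$ contributes $O(e^{-y^2/\varepsilon}\log(1/\varepsilon))$ by (6). Each of these is $O(\varepsilon^7/y)$. Hence $\kappa\le C(L_3+\varepsilon^7/y)$.

**4)** Integration by parts gives
$$|(\nu-\nu')(x,\infty)|=e^{x^2/2}\Big|\int_{(x,\infty)}e^{-xu}\,d(\nu_x-\nu'_x)(u)\Big|\le2\kappa e^{-x^2/2}\le Cy\kappa\,\bar\Phi(x).$$
Finally, $\nu'(x,\infty)=p_0\bar\Phi(x)+\varphi(x)\sum_{k=3}^6g_k\mathrm{He}_{k-1}(x)$. ∎

### A.5 Conclusion of the proof

By Lemma 2, $\sum_{k=3}^6y^k|g_k|\le C\mathcal E(y)$ when $y\rho\le1$. Part (a) of Theorem 1 follows from Lemma 6 applied to $\pm S$.

Suppose (b) is false. Then there are graphs $G_n$ such that $\Delta_{\mathbf Z_j}(Y)\to0$ for $j=1,2$, where $Y=n/\rho$. Note that $Y\to\infty$, because $\rho\le\sqrt2$.

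**1)** For both signals $S$ converges weakly to $\mathcal N(0,1)$, so $\mathbb P(S>x)/\bar\Phi(x)\to1$ uniformly on $(-\infty,Y]$. Fix $w>0$ and let $z=w/\rho=o(Y)$. Since $M(z)=\int_{\mathbb R}ze^{zx}\mathbb P(S>x)\,dx$, we obtain $g(z)\to1$ provided that
$$\int_Y^\infty ze^{zx}\mathbb P(S>x)\,dx\to0.\tag{8}$$

**2)** Lemma 2 gives $\mathbb P(S>x)\le2\exp\big(1/(32\rho^2)-x/(4\rho)\big)$, so (8) holds for $w\le1/8$. The functions $w\mapsto g(w/\rho)$ are bounded by 2 on $|w|<1/4$. By Vitali's theorem they converge to 1 locally uniformly, so $g_4/\rho^4\to0$.

The two values of $g_4$ are $N_4-L_4/12$ and $N_4/3-L_4/12$. Hence $L_4/\rho^4\to0$.

**3)** From now on take $\mathbf Z_1$. For large $n$, step 2 shows that $\rho=N_k^{1/k}$ for some $k=k(n)$. At $z=2/\rho$ we have $z^4L_4\to0$, so $\tanh(za_e)\ge za_e/2$. All terms of (4) are nonnegative. Keeping only the empty subgraph and the $k$-cycles,
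$$g(2/\rho)\ge(1-o(1))(1+N_k\rho^{-k})=2-o(1).\tag{9}$$

**4)** Here $S$ is a homogeneous quadratic polynomial in independent signs. Bonami's inequality [16] states that $\|S\|_q\le\frac{q-1}{p-1}\|S\|_p$ for $1<p\le q$. With the Paley–Zygmund inequality, it gives
$$\mathbb P(|S|>\|S\|_p/2)\ge\tfrac12\,9^{-p}\qquad(p\ge2).$$
Take $p=Y^2/5$. Since $\mathbb P(|S|>Y)\le2e^{-Y^2/2}$, we must have $\|S\|_p\le2Y$ for large $n$. Thus $\|S\|_q\le20q/Y$ for all $q\ge p$.

For $x\ge4eY$, use Markov's inequality with $q=xY/(20e)$. For $Y\le x\le4eY$, use the tail bound at $Y$. In both cases
$$\mathbb P(|S|>x)\le2e^{-xY/60}.$$
So (8) holds for $w=2$, and $g(2/\rho)\to1$. This contradicts (9) and completes the proof of Theorem 1. ∎

## Appendix B: Proof of Theorem 2

We first show that long cycles do not affect the order of $\rho$.

**Lemma 7.** *For a simple graph with $m\ge1$ edges, put $\lambda=\max\{m^{1/4},n_3^{1/3},n_4^{1/4},n_6^{1/6}\}$. Then $n_k\le(C\lambda)^k$ for every $k\ge7$.*

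*Proof.* All edges have weight one in this proof.

**1) Removing stars.** Start with the set $J$ of nodes of degree greater than $\lambda^2$, so that $|J|\le2\lambda^2$. For this set and each of its subsets, (3) and Cauchy–Schwarz give
$$\sum_{h\ne h'\in J}\operatorname{codeg}(h,h')\le|J|^2+|J|(8n_4)^{1/2}\le5\lambda^2|J|.$$
So some $h\in J$ has at most $5\lambda^2$ neighbours that are adjacent to another member of $J$. Let all its other neighbours *point* to $h$. Delete $h$ from $J$, and repeat until $J$ is empty.

A node that has pointed has no neighbour left in $J$, so each node points at most once. The edges without a pointer form a graph $G_0$ of maximum degree at most $5\lambda^2$. By Lemma 3, its adjacency matrix $A_0$ has norm $\Lambda\le C\lambda$. Fix $\psi>0$ with $A_0\psi\le\Lambda\psi$.

**2) Blocks.** Label a step $u\to v$ by $\mathsf I$ if $u$ points to $v$. Otherwise label it $\mathsf O$ if $v$ points to $u$, and $\mathsf N$ if neither points to the other. Let $\mathsf X$ stand for any label.

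We use four families of directed paths: $\mathsf{OX}$, $\mathsf{XI}$, $\mathsf{OXI}$, and the *good* paths. A good path is a 3-path $v_0v_1v_2v_3$ in $G_0$ with $\psi_{v_3}\ge\psi_{v_1}$ or $\psi_{v_0}\ge\psi_{v_2}$. For a family of paths of length $j$, let $B_{uv}$ count its members from $u$ to $v$. We claim that
$$\|B\|_{\rm HS}\le C\lambda^j.\tag{10}$$
The square of the left side is the number of paths, plus the number of ordered pairs of distinct paths with the same endpoints.

- A path in one of the first three families is determined by its step $\mathsf X$. Each such family therefore has at most $2m$ members.
- For $\mathsf{OX}$ and $\mathsf{XI}$ there are at most $8n_4$ pairs.
- For $\mathsf{OXI}$, count pairs as in (5). A shared first or last edge is now determined by its inner endpoint, so the last term of (5) becomes $16n_4$. There are at most $C\lambda^6$ pairs.
- From a node $v$, at most $(A_0^2\psi)_v/\psi_v\le\Lambda^2$ two-step walks in $G_0$ end at a node $u$ with $\psi_u\ge\psi_v$. So there are at most $4m\Lambda^2$ good paths. By (5) applied to $G_0$, they form at most $C\lambda^6$ pairs.

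This proves (10). Note also that any four consecutive $\mathsf N$ steps $v_0\cdots v_4$ of a cycle contain a good path. If $\psi_{v_3}\ge\psi_{v_1}$, take the first three steps; otherwise take the last three.

**3) Cutting a cycle into blocks.** A cycle labelled entirely by $\mathsf I$ or entirely by $\mathsf O$ is determined by one of its nodes. There are at most $2m$ such cycles.

Orient any other $k$-cycle. Cut its cyclic word between two letters whenever the first is not $\mathsf O$ and the second is not $\mathsf I$. There is at least one cut. Each piece is $\mathsf O^a\mathsf N\mathsf I^b$ with $a,b\ge0$, or $\mathsf O^a\mathsf I^b$ with $a,b\ge1$.

Remove blocks $\mathsf{OO}$ from the left of a piece and $\mathsf{II}$ from its right, until what remains is empty or one of
$$\mathsf N,\quad\mathsf{ON},\quad\mathsf{NI},\quad\mathsf{ONI},\quad\mathsf{OI},\quad\mathsf{OOI},\quad\mathsf{OII}.$$
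The cycle is now split into single $\mathsf N$ steps and blocks from the first three families.

We can ensure that there are at least two blocks. If there is none, group some three steps into a good path. If there is then exactly one block, the other steps form a run of at least $k-3\ge4$ letters $\mathsf N$, which contains a good path.

**4) Counting.** There are at most $C^k$ sequences of block types and single steps of total length $k$. The number of cycles with a given sequence is at most the trace of the corresponding product of matrices $B$ and $A_0$. Bound two block matrices in Hilbert–Schmidt norm and all other factors in operator norm. By (10) and $\|A_0\|\le C\lambda$, the trace is at most $(C\lambda)^k$. ∎

We now prove Theorem 2, with normalized weights again. By Lemma 7,
$$\rho\asymp\max\{L_4^{1/4},N_3^{1/3},\dots,N_6^{1/6}\},\qquad\text{so}\qquad\min\{1,y\rho\}^6\le C\mathcal E(y).\tag{11}$$
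In steps 1–3 assume $1\le y\le c_2/\rho$, for a small absolute constant $c_2$.

**1) Upper bound.** By (11), $(y\rho)^7\le Cy\rho\,\mathcal E(y)$. Theorem 1(a) then gives $\Delta_G(y)\le C(y/\sqrt m+\mathcal E(y))$.

**2) The lattice term.** The values of $S$ lie on a lattice of spacing $2/\sqrt m$. So $\mathbb P(S>x)$ is constant on some open subinterval of $[y/2,y]$ of length $1/(4\sqrt m)$. Across this interval, $\log\bar\Phi$ decreases by at least $y/(8\sqrt m)$. Since $y/\sqrt m\le y\rho\le1$, every admissible signal satisfies
$$\Delta_{\mathbf X}(y)\ge cy/\sqrt m.\tag{12}$$

**3) The cycle terms.** For $2\le j\le5$, the polynomials $s\mapsto y^{-j}\mathrm{He}_j(ys)$ are monic of distinct degrees, with coefficients bounded uniformly in $y\ge1$. Equivalence of norms on polynomials of degree at most five gives
$$\sum_{k=3}^6y^k|g_k|\le C\sup_{y/2\le x\le y}\ y\,\Big|\sum_{k=3}^6g_k\mathrm{He}_{k-1}(x)\Big|.$$
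By Lemma 6, (11) and (12), it follows that
$$\sum_{k=3}^6y^k|g_k|\le C\big(\Delta_{\mathbf X}(y)+y\rho\,\mathcal E(y)\big).\tag{13}$$
Insert the coefficients of Lemma 2 for $\mathbf Z_1$ and $\mathbf Z_2$. Their error terms contribute $O((y\rho)^2\mathcal E(y))$. Moreover,
$$|N_4-L_4/12|+|N_4/3-L_4/12|\ge c(N_4+L_4).$$
Hence $\mathcal E(y)\le C\Delta_G(y)+Cy\rho\,\mathcal E(y)$. For small $c_2$ the last term is absorbed. Together with (12), this is the lower bound.

**4) Larger $y$.** Suppose $y\ge1$ and $y>c_2/\rho$. By (11), $\mathcal E(y)\ge c$, so it remains to show $\Delta_G(y)\ge c$. If $\rho\le c_2$, use step 3 at the point $c_2/\rho$ and monotonicity of $\Delta_G$. If $\rho>c_2$, use Theorem 1(b), which applies once $y\ge y_0:=\max\{1,C/c_2\}$. ∎

## Appendix C: Proofs of the corollaries

**Lemma 8.** *For any weighted graph, put $\delta=N_4+L_4^{1/2}$. Then $N_k\le C^k\delta^{\lceil k/3\rceil/2}$ for all $k\ge3$. In particular, $N_3\le C\delta^{1/2}$, $N_5+N_6\le C\delta$ and $\rho\le C\delta^{1/6}$.*

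*Proof.* **1)** Order the nodes by increasing $d_v$, breaking ties arbitrarily. For $u\ne u'$, let $B_{uu'}$ be the total weight of the paths $uvu'$ in which $v$ is not the largest node, and put $B_{uu}=0$. By Cauchy–Schwarz,
$$\|B\|_{\rm HS}^2\le8N_4+2\sum_{uv\in E}a_{uv}^2d_ud_v\le8N_4+2(2L_4)^{1/2}\le C\delta.$$

**2)** On a $k$-cycle, the local maxima separate the other nodes into runs. A run of $r\ge1$ nodes contains $\lceil r/2\rceil\ge(r+1)/3$ pairwise non-adjacent nodes. So the cycle splits into $\lceil k/3\rceil$ paths counted by $B$ and some single edges.

There are at most $2^k$ patterns. Each contributes at most the trace of a product of two or more matrices $B$ or $A$, which is bounded by the product of their Hilbert–Schmidt norms. The particular cases follow because $\delta\le C$. ∎

*Proof of Corollary 1.* By Lemma 8, the inequality is trivial unless $\rho$ is small. For $0\le x\le c/\rho$, multiply (1) at $y=\max\{1,x\}$ by $\bar\Phi(x)$. The error in either tail is at most
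$$C\big(L_3+\mathcal E(1)+\rho^7\big)\le C(\delta+N_3).$$
For larger $x$, the tails of $\pm S$ and of the Gaussian are at most $C\bar\Phi(c/\rho)\le C\rho^7$. This proves the inequality.

Since $L_4\le\max_ea_e^2$ and $N_3\le C\delta^{1/2}$, the two stated conditions are sufficient. Conversely, convergence for $\mathbf Z_1$ and $\mathbf Z_2$ forces $\rho\to0$ by Theorem 1(b), and this implies both conditions. ∎

*Proof of Corollary 2.* The upper bound is Corollary 1. All admissible scalar signals give the same law of $S$, so take $\mathbf Z_1$.

If $\rho$ is below a small absolute constant, use (12) and (13) at $y=1$. Since $N_4\le|g_4|+m^{-1/2}$, the absorption argument of Appendix B works with $\mathbf Z_1$ alone, and gives
$$m^{-1/2}+\mathcal E(1)\le C\Delta_{\mathbf Z_1}(1)\le C\sup_x|\mathbb P(S\le x)-\Phi(x)|.$$

On the remaining graphs, the Kolmogorov distance is bounded away from zero. Otherwise it would tend to zero along some sequence of them, which forces $m\to\infty$. The criterion of [3] quoted in Section 2 would give $N_4\to0$, and Lemma 8 would give $\rho\to0$, a contradiction. Since $m^{-1/2}+N_3+N_4\le C$ always holds, the lower bound follows. ∎
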